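# A Primal-Only Barrier Algorithm and the Optimal Regret–Violation Frontier for Safe Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits whose unknown safety constraints apply in every round, so that neither regret nor violation can be cancelled later. Square-root rates are known for linear and kernel models. We show that they do not extend to general model classes, and we determine what replaces them. With $K$ actions, $T$ rounds and $N\ge(16T)^4$ models, the minimax rate is $\Theta((K\log N)^{1/3}T^{2/3})$ without a safety margin. With a margin $\zeta$ it becomes $\Theta(\sqrt{KT\log N/\zeta})$ whenever this is smaller. We find the whole trade-off between regret and violation up to universal constants, for any number of constraints, and attain it by a reduction to online regression. For one constraint on the played action, we also characterize the trade-off of every finite class by a combinatorial dimension.

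## 1 Introduction

Contextual bandits model personalized decisions in medicine, recommendation and resource allocation. Much of their practical value comes from reductions to regression. If the mean reward belongs to a class of $N$ functions, then regret $O(\sqrt{KT\log N})$ is achievable whatever the structure of the class (Foster and Rakhlin, 2020).

Safety requirements often apply to each decision separately. An excessive dose for one patient is not repaired by a low dose for another. Likewise, the benefit of an unsafe treatment does not make up for an ineffective treatment elsewhere. The appropriate metrics therefore sum the *positive parts* of the per-round regret and violation (Efroni et al., 2020; Chen et al., 2022).

For these metrics, square-root rates are known for linear and kernel models (Gangrade et al., 2024; Xu et al., 2023). The proofs rely on confidence intervals that shrink along any sequence of inputs, which general classes do not provide. Regression-based algorithms for constrained bandits do handle general classes, but their metrics allow cancellation. To our knowledge, it has been open whether regression suffices for square-root rates without cancellation, and what the optimal rate is if it does not.

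**Challenges and Contributions.** The best safe reward is discontinuous in the constraint function, so a small prediction error can cause constant regret. In addition, a bound on a Lagrangian does not control the positive parts of its terms. We handle both difficulties by minimizing a scaled maximum of the reward and safety gaps, regularized by a barrier. Our results are the following.

- We give a reduction to online regression that needs no known safe action, no safety margin and no distributional assumption on the contexts.
- We prove lower bounds that match it up to universal constants along the whole regret–violation frontier. They already hold for one constraint and i.i.d. contexts.
- For one constraint on the played action, we characterize the frontier of every finite constraint class, up to a factor $K\log(NT)\log^2T$ and an additive square-root term.

## 2 Related Work

### 2.1 Contextual Bandits with Regression Oracles

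Inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020) reduces contextual bandits to regression. Foster et al. (2020) derive it from a logarithmic barrier. Foster et al. (2021) combine it with version spaces and relate instance-dependent regret to the eluder dimension of Russo and Van Roy (2013). Agarwal et al. (2012) prove the lower bound $\Omega(\sqrt{KT\log N/\log K})$ under realizability. Chase et al. (2025) obtain the tight bound for adversarial expert advice.

### 2.2 Long-Term Constraints

Slivkins et al. (2023) and Guo and Liu (2024) combine regression oracles with Lagrangian or Lyapunov methods for i.i.d. contexts. Sarkar and Sinha (2026) allow adversarial contexts and obtain rates between $\sqrt T$ and $T^{3/4}$, depending on the feasibility assumption. These works measure regret by a signed sum.

### 2.3 Per-Round Constraints

Chen et al. (2022), Gangrade et al. (2024) and Xu et al. (2023) treat multi-armed, linear and kernel bandits, respectively. Pacchiano et al. (2024) and Sridharan and Yoo (2025) avoid violations altogether with nonlinear classes. They need known safe actions and pay the eluder dimension, which can be linear in $N$. Apple tasting (Helmbold et al., 2000) is a noiseless relative of our problem and also has a trade-off between two kinds of error.

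| Method | Model class | Cancellation | Regret and violation |
|---|---|---|---|
| Slivkins et al. (2023) | general, with a margin | allowed | order $\sqrt T$ |
| Sarkar and Sinha (2026) | general | allowed | order $\sqrt T$ to $T^{3/4}$ |
| Gangrade et al. (2024) | linear, dimension $D$ | none | $\tilde O(D\sqrt T)$ |
| Xu et al. (2023) | kernel, information gain $\gamma_T$ | none | $\tilde O(\gamma_T\sqrt T)$ |
| This paper, no margin | general | none | $\Theta((K\log N)^{1/3}T^{2/3})$ |
| This paper, margin $\zeta\ge(K\log N/T)^{1/3}$ | general | none | $\Theta(\sqrt{KT\log N/\zeta})$ |

*Table 1: Rates for bandits with unknown constraints.*

## 3 Formulation

### 3.1 Contextual Bandits with General Model Classes

There are $K\ge2$ actions, $m\ge1$ constraints and $T\ge2$ rounds. We write $\|\cdot\|$ for the supremum norm and $u_+=\max\{u,0\}$. Let $\mathcal Y=[0,1]\times[-1,1]^m$. A *model* $h=(f,g)$ maps each context–action pair to a mean reward and a mean cost vector, which together form a point of $\mathcal Y$.

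In round $t$ the learner sees a context $x_t$, which may depend on the past. It chooses a distribution $p_t$, plays $a_t\sim p_t$, and observes $y_t\in\mathcal Y$.

**Assumption 1 (Realizability).** The learner knows a class $\mathcal H$ containing a model $h^*=(f^*,g^*)$ such that $\mathbb E[y_t\mid\text{past},x_t,p_t,a_t]=h^*(x_t,a_t)$.

An *online regression oracle* receives $x_t$ and predicts $\hat h_t(a)=(\hat f_t(a),\hat g_t(a))\in\mathcal Y$ for each action. It then receives $(a_t,y_t)$. Let $e_t(a)=\|\hat h_t(a)-h^*(x_t,a)\|$.

**Assumption 2 (Oracle).** For a known $U>0$, we have $\mathbb E\sum_{t\le T}e_t(a_t)^2\le U$.

Running a square-loss regression algorithm on each coordinate satisfies Assumption 2, with $U$ the sum of their regret bounds. For finite classes the dependence on $m$ can be removed.

**Lemma 1.** If $|\mathcal H|\le N$, where $N\ge2$, there is an oracle with
$$\mathbb E\exp\Big(\tfrac1{32}\sum_{t\le T}e_t(a_t)^2\Big)\le N.$$
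In particular, Assumption 2 holds with $U=32\log N$.

The oracle and the proof are in Appendix A.

### 3.2 Per-Round Safety

Extend $f$ and $g$ linearly to distributions $q$ over actions, and identify actions with point masses. Put $v^*(x,q)=\max_i g_i^*(x,q)$. For a set $\mathcal Q$ of distributions, let
$$\mathrm{OPT}(x)=\max\{f^*(x,q):q\in\mathcal Q,\ v^*(x,q)\le0\}.$$
We treat both notions of safety used in the literature.

**Action Safety.** Here $\mathcal Q$ consists of the point masses, and
$$\mathrm{Reg}=\mathbb E\sum_t\big(\mathrm{OPT}(x_t)-f^*(x_t,a_t)\big)_+,\qquad \mathrm{Vio}=\mathbb E\sum_t v^*(x_t,a_t)_+ .$$

**Mixed Safety.** Here $\mathcal Q$ is the whole simplex, and $p_t$ replaces $a_t$ in both metrics.

**Assumption 3 (Margin $\zeta\ge0$).** For every $(f,g)\in\mathcal H$ and every context $x$, some $q\in\mathcal Q$ satisfies $\max_i g_i(x,q)\le-\zeta$.

The learner is not told this $q$. The case $\zeta=0$ only asks that the benchmark exist. Under action safety we always take $\zeta=0$.

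**Limitations of Lagrangian Reductions.** An unconstrained algorithm applied to $f^*-\lambda v^*_+$ bounds the signed regret plus $\lambda$ times the violation. Unsafe rounds can have negative regret, and these can hide both violation and regret incurred in other rounds. We therefore keep the two gaps separate.

## 4 Proposed Algorithm: Max-Gap Barrier Sampling

Fix a round and suppress $t$ and $x_t$. The algorithm has a reward scale $\delta>0$, a tolerance $\epsilon>0$ and a slack $\kappa\ge0$. For $q\in\mathcal Q$, define a predicted violation $\hat v$ and a safety gap $\psi$ by

$$
\begin{aligned}
\text{mixed safety:}\quad&\hat v(q)=\max_i\hat g_i(q)+\kappa,&&\psi(q)=\hat v(q)/\epsilon,\\
\text{action safety:}\quad&\hat v(a)=\max_i\hat g_i(a)_+,&&\psi(a)=\hat v(a)^2/\epsilon^2 .
\end{aligned}
$$

Under action safety we set $\kappa=0$. The target level and the combined gap are
$$L=\max\{\hat f(q):q\in\mathcal Q,\ \psi(q)\le1\},\qquad \varphi(q)=\max\Big\{1,\ \frac{L-\hat f(q)}\delta,\ \psi(q)\Big\},\tag{1}$$
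where $L=-\infty$ if the set is empty. Let $\Phi=\varphi$ under mixed safety and $\Phi(p)=\sum_ap_a\varphi(a)$ under action safety. In both cases $\Phi$ is continuous, convex and at least $1$ on the simplex, and it agrees with $\varphi$ on $\mathcal Q$. We play
$$p\in\arg\min_{p'}\ \frac{\Phi(p')^2}{\prod_a(p'_a)^{1/K}}.\tag{2}$$
This is a convex program, since the denominator is concave. We assume that (1) and (2) are solved exactly.

Replacing a Lagrangian by a maximum of objective and constraints goes back to level methods (Lemaréchal et al., 1995). Ganguly et al. (2025) and Satheesh et al. (2025) use a scaled version with a slack term for robust constrained MDPs. The ratio in (2) is a variant of the potential of Karmarkar (1984). It keeps both gaps small while exploring each comparator in inverse proportion to its gap.

**Lemma 2.** Every distribution $q$ satisfies
$$\Phi(p)\Big(K+\sum_a\frac{q_a}{p_a}\Big)\le2K\,\Phi(q).$$

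Let $\xi=\sum_ap_a\,e(a)^2$. Write $\mathrm{reg}$ and $\mathrm{vio}$ for the conditional expected regret and violation of the round.

**Lemma 3.** Let $B=3\delta+K\xi/(2\delta)+\sqrt\xi$.

(a) If $\kappa=0$, then under either notion of safety,
$$\mathrm{reg}\le B+\frac{2K\xi}{\epsilon^2},\qquad \mathrm{vio}\le2\epsilon\,\mathbf 1\{L>-\infty\}+3\sqrt{K\xi}.$$

(b) Under mixed safety with $\zeta>0$, we have $\mathrm{reg}\le B+(\kappa+K\xi/\epsilon)/\zeta$.

(c) Under mixed safety with $\kappa=3\epsilon\le\zeta/2$, we have $\mathrm{vio}\le K\xi/\zeta+\xi/(4\epsilon)$.

Under action safety, part (a) holds for any scores $\hat v\ge0$ such that
$$v^*(a)_+\le\hat v(a)+e(a)\ \text{ for all }a,\qquad \hat v(a)\le e(a)\ \text{ for all safe }a.\tag{3}$$

Both lemmas are proved in Appendix B.

> **Algorithm 1: Max-Gap Barrier Sampling**
>
> **Input:** an oracle with bound $U$, a tolerance $\epsilon$, a slack $\kappa$. Set $\delta=\sqrt{KU/T}$.
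>
> For $t=1,\dots,T$:
> 1. Observe $x_t$ and obtain $\hat h_t(a)$ for every action.
> 2. Compute $L$ and $\Phi$ from (1), and $p_t$ from (2).
> 3. Play $a_t\sim p_t$, observe $y_t$, and update the oracle.

## 5 Theoretical Analysis

Summing Lemma 3 over the rounds gives the guarantee for any oracle.

**Theorem 4.** Under Assumptions 1–3, Algorithm 1 with $\kappa=0$ satisfies
$$\mathrm{Reg}\le5\sqrt{KUT}+\frac{3KU}{\epsilon(\epsilon+\zeta)},\qquad \mathrm{Vio}\le2\epsilon T+3\sqrt{KUT}.\tag{4}$$
Under mixed safety, with $\kappa=3\epsilon\le\zeta/2$, it satisfies
$$\mathrm{Reg}\le5\sqrt{KUT}+\frac{3\epsilon T+KU/\epsilon}{\zeta},\qquad \mathrm{Vio}\le\frac{KU}\zeta+\frac U{4\epsilon}.\tag{5}$$

The bound (4) benefits from the margin although the algorithm does not know it.

To state optimality, fix a class and a budget $b>0$. Take the infimum of the worst-case regret over all learners whose worst-case violation is at most $bT$, with $\inf\emptyset=\infty$. Let $\mathcal R(b)$ be the supremum of this quantity over all classes of at most $N$ models that satisfy Assumption 3, with any number of constraints. Write
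$$\ell=\log N,\qquad\alpha=\sqrt{K\ell/T},\qquad b_0=\frac{\alpha^2}{\alpha+\zeta}.$$
The symbols $\asymp$, $\lesssim$ and $\gtrsim$ hide only universal constants.

**Theorem 5 (The frontier).** Let $N\ge(16T)^4$, $\alpha\le1/6$ and $0\le\zeta\le1/6$. Under either notion of safety:

(a) If $b\le b_0/8000$, then $\mathcal R(b)=\infty$.

(b) If $b\ge2000\,b_0$, then
$$\frac{\mathcal R(b)}T\asymp\alpha+\frac{\alpha^2}{(b+\alpha)(b+\alpha+\zeta)}+\frac{\alpha^2}{Kb(b+\zeta)}.\tag{6}$$

Algorithm 1 with the oracle of Lemma 1 attains (6). The lower bounds hold with one constraint and i.i.d. contexts.

**Corollary 6.** Under the same conditions, the minimax value of $\max\{\mathrm{Reg},\mathrm{Vio}\}$ is
$$\asymp\min\big\{(K\ell)^{1/3}T^{2/3},\ \sqrt{K\ell T/\zeta}\big\}.$$

Without a margin, the optimal regret at total violation $V=bT$ has order $\sqrt{K\ell T}+K\ell T^2/V^2$. Thus violation $O(\sqrt{K\ell T})$ forces linear regret, while regret $O(\sqrt{K\ell T})$ costs violation of order $(K\ell)^{1/4}T^{3/4}$. When $\zeta\gg\alpha$, the frontier has up to five regimes, listed in Table 2.

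| Order of the violation budget $V$ | Optimal regret, in addition to $\sqrt{K\ell T}$ |
|---|---|
| below $K\ell/\zeta$ | budget unattainable |
| from there to $\sqrt{\ell T/K}$ | $\ell T/(\zeta V)$ |
| from there to $\sqrt{K\ell T}$ | $\sqrt{K\ell T}/\zeta$ |
| from there to $\zeta T$ | $K\ell T/(\zeta V)$ |
| above $\zeta T$ | $K\ell T^2/V^2$ |

*Table 2: The frontier under mixed safety. The second range may be empty.*

Theorem 5 concerns the hardest classes of a given size. We next determine the frontier of each individual class, under action safety with $m=1$.

Let $\mathcal G$ be a finite class of functions from a set $\mathcal Z$ of items to $[-1/2,1/2]$. Add an idle item $\bot$, with $g(\bot)=0$ for every $g$. A *$\mathcal G$-problem* assigns a known item $z(x,a)$ to each context–action pair, and each of its models has cost $g(z(x,a))$ for some $g\in\mathcal G$.

**Definition 7.** Items $z_1,\dots,z_k$, with repetition allowed, form an *$(\eta,\Delta)$-hazard sequence* if there are $g_0,\dots,g_k\in\mathcal G$ such that, for every $1\le i\le k$,
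$$g_0(z_i)\ge\eta,\qquad g_i(z_i)\le0,\qquad\sum_{j\le i}\big(g_i(z_j)-g_0(z_j)\big)^2\le\Delta^2 .$$
Let $d(\eta,\Delta)$ be the supremum of the lengths of such sequences, and put
$$\Psi(n,T)=\sup_{\eta,\Delta>0}\ \eta\,\min\Big\{T,\ \frac{\min\{d(\eta,\Delta),n\}}{\Delta^2}\Big\}.$$

This is a two-scale relative of the eluder dimension that counts only disagreements across the safety boundary.

**Theorem 8 (Every finite class).** Let $1\le n\le T$ be an integer.

(a) There is a $\mathcal G$-problem with $|\mathcal G|$ models on which every learner with worst-case regret at most $T/(8n)$ has worst-case violation at least $\Psi(n,T)/16$.

(b) Let $N\ge2$ and $n\le1/(600\alpha)$. Every $\mathcal G$-problem with at most $N$ models that satisfies Assumption 3 has a learner with
$$\mathrm{Reg}\le\frac T{8n},\qquad\mathrm{Vio}\lesssim\sqrt{K\ell T}+K\log(NT)\log^2(T)\,\Psi(n,T).$$

A nonempty hazard sequence requires $\Delta\ge\eta$, so $\Psi(n,T)\le\sqrt{nT}$. For $n\le T/4$, equality holds for the class $g_0\equiv\eta$, $g_i(z)=\eta\mathbf 1\{z\ne i\}$ on $\{1,\dots,n\}$, with $\eta=\sqrt{n/T}$. On one-hot features these are affine functions with at most one nonzero slope. Hence such sparse models in dimension $T^{1/3}$ already force the rate $T^{2/3}$.

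In contrast, suppose no function in $\mathcal G$ takes a value in $(0,\gamma)$. Then nonempty sequences also require $\Delta\ge\gamma$, so $\Psi(n,T)\le n/\gamma$. For fixed $\gamma$, such classes admit square-root rates, up to the factors in Theorem 8(b), however large their eluder dimension is.

The proofs, given in Appendix C, rest on three steps.

- **Upper bounds.** If the safety term of $\varphi$ is inactive at a comparator, its reward is controlled as in an unconstrained bandit. If that term is active at a safe comparator, Lemma 2 forces a large prediction error, which is rare.
- **Lower bounds.** Each model changes the observations on its own random set of contexts. A truncated change of measure shows that the learner cannot recognize these contexts, so it must choose between violation and regret on nearly all contexts at once.
- **Individual classes.** We replace $\hat v$ by the distance to a plausible model that declares the action safe. A random subsample of the unsafe plays then yields a hazard sequence.

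## 6 Conclusion

We determined the optimal trade-off between regret and violation for contextual bandits with per-round constraints and general model classes. Regression alone gives the rate $T^{2/3}$. Square-root rates need either a margin or a class without long hazard sequences at the relevant scales.

Our lower bounds use the positive part in the regret as well as in the violation, and we make no claim about signed regret. Theorem 8(a) uses contexts that are not i.i.d., and the algorithm in Theorem 8(b) maintains a version space. A classwise characterization for i.i.d. contexts and a reduction to offline regression remain open.

## Appendix A. Missing Algorithm from Section 3

The oracle is a betting scheme that conserves total wealth, in the manner of the robust estimator of Appel and Kosoy (2025).

> **Algorithm 2: Regression in the Supremum Norm**
>
> Start with uniform weights $w_1$ on $\mathcal H$. In round $t$:
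> 1. For each $a$, predict a point $\hat h_t(a)\in\mathcal Y$ that minimizes $y\mapsto\sum_hw_t(h)\|h(x_t,a)-y\|^2$.
> 2. For the played action, put $u_h=h(x_t,a_t)-\hat h_t(a_t)$. Choose subgradients $s_h$ of $\frac12\|\cdot\|^2$ at $u_h$ such that $\sum_hw_t(h)s_h=0$.
> 3. Set $w_{t+1}(h)=w_t(h)\big(1+\frac1{16}\langle s_h,y_t-\hat h_t(a_t)\rangle\big)$.

**Proof of Lemma 1.** Clipping a point to the box $\mathcal Y$ does not increase its distance to any point of $\mathcal Y$. The prediction is therefore an unconstrained minimizer, and its optimality condition provides the subgradients in step 2. They satisfy $\|s_h\|_1=\|u_h\|$ and $\langle s_h,u_h\rangle=\|u_h\|^2$.

Let $X_h=\frac1{16}\langle s_h,y_t-\hat h_t(a_t)\rangle$. Since $\mathcal Y$ has diameter $2$, we have $|X_h|\le\|u_h\|/8\le1/4$. The weights thus stay positive, and by step 2 they sum to one.

For $h=h^*$, write $X=X_h$ and $e=e_t(a_t)$. Conditionally on everything before $y_t$, we have $\mathbb EX=e^2/16$. Hence
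$$\mathbb E\frac1{1+X}\le\mathbb E[1-X+2X^2]\le1-\frac{e^2}{32}\le\exp(-e^2/32).$$
So $\exp(\frac1{32}\sum_{s<t}e_s(a_s)^2)/w_t(h^*)$ is a supermartingale whose initial value is at most $N$. Since $w_{T+1}(h^*)\le1$, the first claim follows. Jensen's inequality gives the second. ∎

## Appendix B. Missing Proofs for Section 4

**Proof of Lemma 2.** The objective in (2) tends to infinity at the boundary of the simplex, so a minimizer exists and has full support. For $s\in(0,1)$, optimality of $p$ and convexity of $\Phi$ give
$$0\le2\log\Big(1+s\Big(\frac{\Phi(q)}{\Phi(p)}-1\Big)\Big)-\frac1K\sum_a\log\Big(1+s\Big(\frac{q_a}{p_a}-1\Big)\Big).$$
Dividing by $s$ and letting $s\to0$ yields $2\Phi(q)/\Phi(p)\ge1+\frac1K\sum_aq_a/p_a$. ∎

**Proof of Lemma 3.** Put $S=2K\xi$ and $e(q)=\sum_aq_ae(a)$. Cauchy–Schwarz gives $e(q)^2\le\xi\sum_aq_a^2/p_a$. Together with Lemma 2, this shows that for every $q$,
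$$\Phi(p)\le2\Phi(q),\qquad e(q)^2\le\frac{S\,\Phi(q)}{\Phi(p)}\le S\,\Phi(q),\qquad e(p)\le\sqrt\xi.\tag{7}$$
If $L$ is finite, the maximizer in (1) has $\varphi=1$, and so $\Phi(p)\le2$.

*Step 1: comparators whose safety term is inactive.* Suppose $q\in\mathcal Q$ satisfies $\psi(q)<\varphi(q)$. If $\varphi(q)=1$, then $\psi(q)<1$ and $\hat f(q)\le L$. Otherwise $\varphi(q)=(L-\hat f(q))/\delta$. In both cases $L$ is finite and $\hat f(q)\le L+\delta-\delta\varphi(q)$. By (7),
$$f^*(q)\le L+\delta-\delta\varphi(q)+\sqrt{S\varphi(q)}\le L+\delta+\frac S{4\delta}.$$
The bound $\Phi(p)\le2$ gives $L-\hat f(p)\le2\delta$ under mixed safety, and $\sum_ap_a(L-\hat f(a))_+\le2\delta$ under action safety. Adding $e(p)\le\sqrt\xi$ shows that the regret of the round, measured against $f^*(q)$ in place of $\mathrm{OPT}$, is at most $B$.

*Step 2: regret in (a).* If $S\ge\epsilon^2$, then $\mathrm{reg}\le1\le S/\epsilon^2$. Otherwise, let $q^*$ attain $\mathrm{OPT}$. Since $q^*$ is safe,
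$$\hat v(q^*)\le e(q^*)<\epsilon\sqrt{\varphi(q^*)}.$$
This implies $\psi(q^*)<\varphi(q^*)$ under both definitions of $\psi$, and Step 1 applies.

*Step 3: regret in (b).* Let $q_0$ satisfy $v^*(q_0)\le-\zeta$, and put $\theta=(\kappa+S/(2\epsilon))/\zeta$. If $\theta\ge1$, the bound is trivial. Otherwise, let $q=(1-\theta)q^*+\theta q_0$. Convexity gives $v^*(q)\le-\theta\zeta$, so
$$\hat v(q)\le-\theta\zeta+\kappa+\sqrt{S\varphi(q)}=\sqrt{S\varphi(q)}-\frac S{2\epsilon}\le\frac{\epsilon\,\varphi(q)}2 .$$
Step 1 applies to $q$. Since $f^*(q)\ge\mathrm{OPT}-\theta$, we get $\mathrm{reg}\le B+\theta$.

*Step 4: violation under action safety.* By (3) and Jensen's inequality, $\mathrm{vio}\le\epsilon\sqrt{\Phi(p)}+\sqrt\xi$. If $L$ is finite, the first term is at most $2\epsilon$. If $L=-\infty$, then $\varphi=\psi$, and any safe action $a$ satisfies
$$\epsilon^2\varphi(a)=\hat v(a)^2\le e(a)^2\le S\varphi(a)/\Phi(p).$$
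The first term is then at most $\sqrt S$. This proves (a) under action safety. We used only (3), which the scores of Section 4 satisfy.

*Step 5: violation under mixed safety.* We have $v^*(p)\le\hat v(p)-\kappa+\sqrt\xi$. If $L$ is finite, then $\hat v(p)\le2\epsilon$.

If $L=-\infty$, then $\Phi=\hat v/\epsilon$ everywhere. Take $q_0$ with $v^*(q_0)\le-\zeta$ and put $u=\hat v(q_0)>0$. In both (a) and (c) we have $\kappa\le\zeta/2$. Hence $u+\zeta/2\le e(q_0)$, and (7) gives
$$\hat v(p)\le\frac{Su}{(u+\zeta/2)^2},\qquad\hat v(p)\le2u.$$
Multiplying these inequalities yields $\hat v(p)\le\sqrt{2S}=2\sqrt{K\xi}$, which completes (a).

For (c), the inequality $(u+\zeta/2)^2\ge2u\zeta$ yields $\hat v(p)\le K\xi/\zeta$ when $L=-\infty$. So whether or not $L$ is finite,
$$v^*(p)\le\frac{K\xi}\zeta+\sqrt\xi-\epsilon\le\frac{K\xi}\zeta+\frac\xi{4\epsilon}.\qquad∎$$

## Appendix C. Missing Lemmas and Proofs for Section 5

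### C.1 Upper Bounds

**Proof of Theorem 4.** Assumption 2 gives $\mathbb E\sum_t\xi_t\le U$, and hence $\mathbb E\sum_t\sqrt{\xi_t}\le\sqrt{UT}$. It follows that $\mathbb E\sum_tB_t\le5\sqrt{KUT}$. Now sum Lemma 3 over the rounds. For (4), also use $\min\{2/\epsilon,1/\zeta\}\le3/(\epsilon+\zeta)$. ∎

**Proof of the upper bound in Theorem 5(b).** Take $U=32\ell$, so that $\delta=\sqrt{32}\,\alpha$.

If $b\ge6\delta$, use (4) with $\epsilon=b/4$. The violation is at most $bT$, and $\mathrm{Reg}/T$ is at most a constant times the first two terms of (6).

If $b<6\delta$, the hypothesis $b\ge2000b_0$ forces $\zeta>57\alpha>6\delta$ and $b\ge30\delta^2/\zeta$. In particular, we are under mixed safety. Take $\epsilon=\max\{\delta,\delta^2/(2Kb)\}$. Then $6\epsilon\le\zeta$, so (5) applies and gives
$$\frac{\mathrm{Vio}}T\le\frac{\delta^2}\zeta+\frac{\delta^2}{4K\epsilon}\le b,\qquad\frac{\mathrm{Reg}}T\le5\delta+\frac{4\epsilon}\zeta\lesssim\alpha+\frac\alpha\zeta+\frac{\alpha^2}{Kb\zeta}.$$
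Since $b<34\alpha<\zeta$, the last expression has the order of (6). ∎

### C.2 Hiding a Set of Contexts

Assume the conditions of Theorem 5. They imply $T\ge\max\{K,16\}$ and $\ell\ge32\log2$.

Fix an integer $k\ge1$ and $\rho\in(0,1]$. Give each action a label $\sigma(a)\in\{1,\dots,k\}$, or no label. Contexts are i.i.d. vectors in $\{0,\dots,k\}^N$ with independent coordinates. Each coordinate takes each nonzero value with probability $\rho/k$.

A reference model, which is not in the class, gives each action an observation law that does not depend on the context. Model $j\in\{1,\dots,N\}$ uses the same laws, except when $\sigma(a)=x_j$. We call this case a *hit*. On a hit, the observation law has KL divergence at most $\chi$ with respect to the reference law.

Draw $J$ uniformly, and let $\bar P$ be the joint law of $J$ and the interaction under model $J$. Call round $t$ *special* if $x_{t,J}\ne0$, and *ordinary* otherwise.

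**Lemma 9.** Suppose $T'\le T$, $\rho/k\ge1/T$ and $T'\chi\rho/k\le\ell/40$. For every learner and every $t\le T'$:

(i) $\bar P(\text{hit in round }t)\le\frac{17\rho}{16k}+\frac18$.

(ii) If $\rho\le1/2$, then every event $A$ determined by the interaction before $y_t$ is observed satisfies
$$\bar P(A^c\mid t\text{ special})+\bar P(A\mid t\text{ ordinary})\ge\tfrac34 .$$

*Proof.* Let $P_j$ and $P_0$ be the laws of the interaction under model $j$ and under the reference model. Let $\Lambda_{t,j}$ be their likelihood ratio after $t$ rounds. Define
$$\tau_j=\min\big\{T',\ \inf\{t:\Lambda_{t,j}>\sqrt N\}\big\},\qquad w_{t,j}=\frac{\Lambda_{t-1,j}\mathbf 1\{\tau_j\ge t\}}N,\qquad W_t=\sum_jw_{t,j}.$$
The weights are determined before $x_t$ is drawn. They satisfy $w_{t,j}\le N^{-1/2}$ and $\mathbb E_0W_t=\bar P(\tau_J\ge t)\le1$.

For $1\le s\le k$, put $M_{t,s}=\sum_jw_{t,j}\mathbf 1\{x_{t,j}=s\}$, and let $M_t=\sum_sM_{t,s}$. Given the past, $M_{t,s}$ has mean $\rho W_t/k$ and variance at most $N^{-1/2}W_t/k$. Likewise, $M_t$ has mean $\rho W_t$ and variance at most $N^{-1/2}W_t$. Bounding a maximum by the root of the sum of squares gives
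$$\mathbb E_0\max_s|M_{t,s}-\rho W_t/k|\le N^{-1/4},\qquad\mathbb E_0|M_t-\rho W_t|\le N^{-1/4}.\tag{8}$$
Our hypotheses give $N^{-1/4}\le1/(16T)\le\rho/(16k)$. The likelihood ratio is still $\Lambda_{t-1,j}$ just before $y_t$ is observed. A change of measure therefore yields
$$\bar P(\tau_J\ge t,\ \text{hit in round }t)\le\mathbb E_0\max_sM_{t,s}\le\frac{17\rho}{16k}.\tag{9}$$

Let $D_j$ be the KL divergence of $P_j$ with respect to $P_0$ on the history up to $\tau_j$. By the chain rule and (9),
$$\frac1N\sum_jD_j\le T'\chi\,\frac{17\rho}{16k}\le\frac\ell{32}.$$
The event $F_j=\{\Lambda_{\tau_j,j}>\sqrt N\}$ has $P_0(F_j)\le N^{-1/2}$ by Markov's inequality. Data processing then gives $D_j\ge P_j(F_j)\,\ell/2-\log2$. Since $\{\tau_j<t\}\subseteq F_j$,
$$\bar P(\tau_J<t)\le\frac1{16}+\frac{2\log2}\ell\le\frac18 .$$
Together with (9), this proves (i).

For (ii), the same change of measure and (8) give
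$$
\begin{aligned}
\bar P(A^c,\ t\text{ special})&\ge\mathbb E_0[\mathbf 1_{A^c}M_t]\ge\rho\,\mathbb E_0[\mathbf 1_{A^c}W_t]-N^{-1/4},\\
\bar P(A,\ t\text{ ordinary})&\ge\mathbb E_0[\mathbf 1_A(W_t-M_t)]\ge(1-\rho)\,\mathbb E_0[\mathbf 1_AW_t]-N^{-1/4}.
\end{aligned}
$$
Divide by $\rho$ and $1-\rho$, respectively, and add. The result is at least $\mathbb E_0W_t-2N^{-1/4}/\rho\ge7/8-1/8$. ∎

### C.3 Lower Bounds in Theorem 5

We apply Lemma 9 to four classes. Each has one constraint and satisfies Assumption 3. It suffices to bound regret and violation under $\bar P$, since the worst case is at least the average.

All random costs take the values $\pm1$. The KL divergence between two such laws with means $\mu,\mu'\in[-1/2,1/2]$ is at most their chi-squared divergence, which is
$$\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2.\tag{10}$$

**Class 1: only one safe action.** Take $k=K$, $\rho=1$, $\sigma(a)=a$ and $\Delta=\max\{\alpha,\zeta\}$. Rewards are zero. The mean cost is $-\Delta$ on a hit and $3\Delta$ otherwise, so we may take $\chi=32\Delta^2$.

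Let $T'=\lfloor K\ell/(1280\Delta^2)\rfloor$, which lies between $1$ and $T$. By Lemma 9(i), the hit probability is at most $2/3$ in each of the first $T'$ rounds. Each of these rounds has expected violation at least $3\Delta-4\Delta\cdot\frac23=\Delta/3$. Thus
$$\mathrm{Vio}\ge\frac{K\ell}{7680\Delta}\ge\frac{b_0T}{7680},$$
which proves part (a).

**Class 2: a hidden best action.** Use the same $k$, $\rho$ and $\sigma$, and let every cost equal $-1/2$. Rewards are Bernoulli, with mean $1/2+\Delta$ on a hit and $1/2$ otherwise, where $\Delta=\alpha/13$. We may take $\chi=4\Delta^2$ and $T'=T$. Lemma 9(i) gives $\mathrm{Reg}\ge\Delta T/3$, which is the first term of (6).

**Class 3: rare safe opportunities.** Let $\Delta=16(b+\alpha)$. If $\Delta>1/2$, the second term of (6) is $O(\alpha)$ and is covered by Class 2. So assume $\Delta\le1/2$.

Action $K$ is an unlabelled fallback, with deterministic reward $0$ and cost $-\zeta$. Each action $a\le k=K-1$ has label $a$ and reward $1$. Its mean cost is $0$ on a hit and $\Delta$ otherwise. Take
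$$\chi=2\Delta^2,\qquad\rho=\frac{k\ell}{80\Delta^2T}.$$
Then $\alpha^2/(160\Delta^2)\le\rho\le1/2$, and Lemma 9 applies with $T'=T$.

Let $\omega=\Delta/(2(\Delta+\zeta))$. Define $A_t=\{p_t(K)\le\omega\}$ under mixed safety, and $A_t=\{a_t\ne K\}$ under action safety. In an ordinary round, $A_t$ causes violation at least $\Delta/2$. In a special round $\mathrm{OPT}=1$, so $A_t^c$ causes regret at least $\omega$.

If $\mathrm{Vio}\le bT$, the time average of $\bar P(A_t\mid t\text{ ordinary})$ is at most $4b/\Delta\le1/4$. By Lemma 9(ii), the time average of $\bar P(A_t^c\mid t\text{ special})$ is at least $1/2$. Hence
$$\frac{\mathrm{Reg}}T\ge\frac{\rho\omega}2\ge\frac{\alpha^2}{640\,\Delta(\Delta+\zeta)},$$
which is the second term of (6). Classes 2 and 3 did not use the hypothesis $b\ge2000b_0$.

**Class 4: rare hazards.** If $b>\alpha$, the third term of (6) is at most four times the second. So assume $b\le\alpha$. Then $b\ge2000b_0$ forces $\zeta\ge1999\alpha$, and we are under mixed safety. The second term is now at least $\alpha/(4\zeta)$, which covers the third up to a constant unless $b\le\alpha/(100K)$. Assume this as well.

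Keep the fallback action. Give every other action label $1$ and reward $1$, with mean cost $\Delta$ on a hit and $0$ otherwise. Take $k=1$, $\chi=2\Delta^2$, and
$$\Delta=\frac{\alpha^2}{640Kb},\qquad\rho=\frac\ell{80\Delta^2T}=\frac{8b}\Delta=\frac{5120Kb^2}{\alpha^2}.$$
We have $\rho\le1/2$. Also $\Delta\le\zeta$, because $b\ge1000\alpha^2/\zeta$. Lemma 9 again applies with $T'=T$.

Define $\omega$ and $A_t$ as in Class 3. Now $A_t$ causes violation at least $\Delta/2$ in special rounds, and $A_t^c$ causes regret at least $\omega$ in ordinary rounds. The budget bounds the time average of $\bar P(A_t\mid t\text{ special})$ by $2b/(\rho\Delta)=1/4$. Applying Lemma 9(ii) to $A_t^c$ gives
$$\frac{\mathrm{Reg}}T\ge\frac{(1-\rho)\,\omega}2\ge\frac\Delta{16\zeta}\gtrsim\frac{\alpha^2}{Kb\zeta}.$$
This is the third term. The largest of the three terms is at least a third of their sum, so Theorem 5 follows. ∎

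**Proof of Corollary 6.** Let $u=\min\{\alpha^{2/3},\alpha/\sqrt\zeta\}$, so that the claimed rate is $uT$. We have $u\ge\alpha$ and $\alpha^2\le u^2(u+\zeta)\le2\alpha^2$. The bound (4) with $\epsilon=u$ makes both metrics $O(uT)$. Conversely, Classes 2 and 3 with $b=u$ show that violation at most $uT$ forces regret $\gtrsim T\alpha^2/(u(u+\zeta))\ge uT/2$. ∎

### C.4 Proof of Theorem 8

**Part (a).** Contexts are items. Action $1$ carries the current item and has reward $1$. Every other action carries $\bot$ and has reward $0$. Costs take the values $\pm1$.

Fix $\eta$ and $\Delta$ with $k=\min\{d(\eta,\Delta),n\}\ge1$, and take a hazard sequence of length $k$. For $j\le i$, put $c_{ij}=(g_i(z_j)-g_0(z_j))^2$. These numbers sum to at most $k\Delta^2$. The set
$$I=\Big\{j:\sum_{i\ge j}c_{ij}\le2\Delta^2\Big\}$$
therefore has at least $k/2$ elements.

Present the items $z_i$ with $i\in I$ in increasing order of $i$, each for a block of $H=\lfloor T/k\rfloor\ge T/(2k)$ rounds. Present $\bot$ afterwards. Let $n_i$ count the plays of action $1$ in block $i$. Write $P_i$ and $\mathbb E_i$ for probability and expectation under $g_i$.

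Under $g_i$, action $1$ is safe in block $i$. The regret bound $T/(8n)\le H/4$ thus gives $\mathbb E_in_i\ge3H/4$. Let $D_i$ be the KL divergence of $P_0$ with respect to $P_i$ on the history through block $i$. The chain rule with (10), and Pinsker's inequality, give
$$D_i\le2\sum_{j\in I,\,j\le i}c_{ij}\,\mathbb E_0n_j,\qquad\frac{\mathbb E_0n_i}H\ge\frac34-\sqrt{\frac{D_i}2}\ge\frac12-\frac{D_i}2 .$$
Put $M=\sum_{i\in I}\mathbb E_0n_i$ and sum over $i\in I$. We obtain $M/H+2\Delta^2M\ge k/4$, and so
$$M\ge\frac k{8(k/T+\Delta^2)}\ge\frac1{16}\min\Big\{T,\frac k{\Delta^2}\Big\}.$$
The violation under $g_0$ is at least $\eta M$. Taking the supremum over $\eta$ and $\Delta$ proves (a).

**Part (b).** Use the oracle of Lemma 1, with $U=32\ell$, and put $\beta=32\log(NT)$. Write $z_t=z(x_t,a_t)$, and regard $g^*$ as a member of $\mathcal G$. As in online-to-confidence-set conversions (Abbasi-Yadkori et al., 2012), define
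$$\mathcal G_t=\Big\{g\in\mathcal G:\sum_{s<t}\big(g(z_s)-\hat g_s(a_s)\big)^2\le\beta\Big\}.$$
Run Algorithm 1 with $\epsilon^2=32KUn/T$ and the scores
$$\hat v_t(a)=\min\big\{|\hat g_t(a)-g(z(x_t,a))|:g\in\mathcal G_t,\ g(z(x_t,a))\le0\big\}.$$
Actions for which this set is empty are deleted for the round, and (1) and (2) are applied to the remaining actions. Having fewer actions only improves the bounds of Lemma 3. If no action remains, play arbitrarily.

By Lemma 1, the event $\Omega=\{\sum_te_t(a_t)^2\le\beta\}$ has probability at least $1-1/T$. Its complement contributes at most $1$ to each metric. On $\Omega$ we have $g^*\in\mathcal G_t$ for every $t$, and
$$\sum_{s<t}\big(g(z_s)-g^*(z_s)\big)^2\le4\beta\qquad\text{for all }g\in\mathcal G_t.\tag{11}$$

The event $g^*\in\mathcal G_t$ is determined before round $t$. When it holds, no safe action is deleted and (3) is satisfied. Lemma 3(a) and $n\le1/(600\alpha)$ then give
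$$\mathrm{Reg}\le1+5\sqrt{KUT}+\frac T{16n}\le\frac T{8n}.$$
By the same lemma, rounds with $g^*\in\mathcal G_t$ and $L=-\infty$ contribute at most $3\sqrt{KUT}$ to the violation. Rounds with $g^*(z_t)\le1/T$ contribute at most $1$.

It remains to treat, on $\Omega$, the rounds with finite $L$ and $g^*(z_t)>1/T$. In such a round, let $g_t\in\mathcal G_t$ attain $\hat v_t(a_t)$, and put $u_t=g^*(z_t)-g_t(z_t)$. Then
$$g^*(z_t)\le u_t\le\min\{1,\ \hat v_t(a_t)+e_t(a_t)\}.$$
Whenever $L$ is finite, $\sum_ap_t(a)\hat v_t(a)^2\le\epsilon^2\Phi(p_t)\le2\epsilon^2$. Summing over the remaining rounds gives
$$\mathbb E\sum u_t^2\le4\epsilon^2T+2U\le130KUn.\tag{12}$$

Divide these rounds into $O(\log^2T)$ cells, indexed by powers of two $\eta$ and $\Delta\le2$, according to
$$g^*(z_t)\in(\eta,2\eta],\qquad u_t\in(\Delta/4,\Delta/2].$$
Let $M$ be the number of rounds in one cell, with $M=0$ outside $\Omega$. Clearly $M\le T$, and (12) gives $\mathbb EM\lesssim K\beta n/\Delta^2$.

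For a third bound, fix a trajectory in $\Omega$. Select each round of the cell independently with probability $r=\Delta^2/(16\beta)\le1$. By (11), for a selected round $t$, the sum of $(g_t(z_s)-g^*(z_s))^2$ over the earlier selected rounds has expectation at most $\Delta^2/4$. With probability at least $1/2$, this sum is at most $\Delta^2/2$. Retain the selected rounds for which this happens.

Since $u_t^2\le\Delta^2/4$, the retained items form an $(\eta,\Delta)$-hazard sequence, with $g^*$ in the role of $g_0$. Its expected length is at least $rM/2$. Hence $M\le32\beta\,d(\eta,\Delta)/\Delta^2$.

Combining the three bounds, the expected violation of the cell is at most
$$2\eta\,\mathbb EM\lesssim K\beta\,\eta\min\Big\{T,\frac{\min\{d(\eta,\Delta),n\}}{\Delta^2}\Big\}\le K\beta\,\Psi(n,T).$$
Summing over the cells completes the proof. ∎
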